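# Three scaling laws relate data and copies in learning to classify entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner working with quantum data has two resources: the number $N$ of examples and the number $S$ of copies of each. We find the optimal trade-off between them, over all quantum measurements and up to constant factors, for telling separable from maximally entangled states of two $d$-dimensional systems when the division into subsystems is not given. The necessary and sufficient number of examples is $d^4/S^2$ for $2\le S\le d$, then $d^3/S$ up to $S=d^{5/3}$, and then $d^8/S^4$ up to $S=d^2$. The first law is an instance of general bounds that cover other classes of states. For product states of $\ell$ qubits they give $2^\ell(S+1)^{\ell/S}$ examples, so at small $S$ one extra copy saves a factor exponential in $\ell$. Finally, classical shadows cannot solve the bipartite problem from any amount of data unless $S$ is at least of order $d$.

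---

*Introduction:*— A classical example can be read as often as needed, whereas a quantum example comes in finitely many copies. The performance of a quantum learner therefore depends both on the number $N$ of training states and on the number $S$ of copies of each [1, 2].

Banchi, Pereira and Zamboni [1] asked for the best possible performance as a function of $N$ and $S$. As a test case they proposed the classification of separable and maximally entangled states. A swap test on one subsystem solves this task with a few copies, but a learner who lacks that knowledge finds it hard. Their kernel estimator succeeds with $N=O((1+d^4/S)^2)$ examples, using $S$ swap tests for each pair of states. This leaves open how much of the cost is due to the problem and how much to the algorithm.

Related work treats the classification of two unknown qubit states [3], the limit of many test states [4], the estimation of a single overlap [5, 6], and the measurement cost of kernel methods [7, 8]. More recent papers study distances between ensembles [9], PAC learning with several copies [10], and training with one shot per state [11]. Hidden product structure can be found efficiently when it is specified by a subset of the qubits or by a Clifford circuit [12, 13]. None of these works gives the joint dependence on $N$ and $S$ for the task of Ref. [1].

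Here we determine that dependence for every $S$. The lower bounds hold for all joint measurements on the training and test states, and the upper bounds match them without logarithmic losses.

*Problem definition:*— Let $\mu_+$ and $\mu_-$ be distributions of unit vectors in $\mathbb C^D$, with uniformly random global phases. In the *bipartite problem* of Ref. [1], $D=d^2$ and the classes are

$$
x^+=U_A|0\rangle\otimes U_B|0\rangle,\qquad x^-=(U_A\otimes U_B)\frac1{\sqrt d}\sum_i|i,i\rangle, \tag{1}
$$

with independent Haar-random $U_A,U_B$.

Entanglement is defined relative to a tensor product structure [14], and a learner who is given that structure needs no examples. We therefore model ignorance by an unknown unitary $V\in U(D)$, the *frame*. The learner receives $S$ copies of $Vx_i$ for $N$ independent labelled vectors $x_i$ from each class. It also receives $S$ copies of a test state $Vx_0$, where $x_0\sim\mu_y$ and the label $y=\pm$ is uniform. It guesses $y$ by an arbitrary measurement on all these systems. We write $N_*$ for the least $N$ at which some learner has error probability at most $1/3$ for every $V$.

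The swap-test and shadow learners of Ref. [1] belong to this model, since a common rotation of all states does not affect their statistics. The same holds for any method that uses only estimated overlaps.

We use the notation

$$
\bar\rho^{\pm}_{(j)}=\mathbb E_{x\sim\mu_\pm}|x\rangle\langle x|^{\otimes j},\qquad
p_j=\max_\pm\|\bar\rho^\pm_{(j)}\|,\qquad
r_j=\operatorname{rank}\bar\rho^+_{(j)},\qquad R_j=r_j^{1/j}, \tag{2}
$$

and $h_j=\binom{D+j-1}{j}$ for the dimension of the symmetric subspace.

*Optimal trade-off:*— In the bipartite problem $\bar\rho^\pm_{(1)}=I/D$, so learning is impossible for $S=1$. Our main result covers all other values.

**Theorem 1.** *In the bipartite problem, for all sufficiently large $d$,*

$$
N_*=\begin{cases}
\Theta(d^4/S^2), & 2\le S\le d,\\
\Theta(d^3/S), & d\le S\le d^{5/3},\\
\Theta(d^8/S^4), & d^{5/3}\le S\le d^2,\\
\Theta(1), & S\ge d^2,
\end{cases} \tag{3}
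$$

*where the implied constants are absolute.*

The first line is proved in Appendices C and D. The remaining lower bounds are in Appendix E, and the remaining upper bounds are in Appendices F and G.

For $S\le d$, Eq. (3) improves on the guarantee of Ref. [1] by a factor $d^4$, even though our $S$ counts all copies of a state rather than swap tests per pair. The problem nevertheless remains exponentially expensive in the number of qubits.

The theorem also shows when data can replace copies. The total cost $N_*S$ first decreases as $d^4/S$, then stays at $d^3$, and finally falls to its minimum $d^2$ at $S\simeq d^2$. The two resources are interchangeable only for $d\lesssim S\lesssim d^{5/3}$.

*Learning general classes:*— The first line of Eq. (3) comes from bounds that do not refer to entanglement.

**Theorem 2.** *Let $\mu_\pm$ be any two classes in $\mathbb C^D$.*

*(a) If $\bar\rho^\pm_{(1)}=I/D$, then, for an absolute constant $c>0$,*

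$$
N_*\ge c\,D\min_{1\le j\le S}\,(j/S)^2\,p_j^{-1/j}. \tag{4}
$$

*(b) For every $\alpha\ge1$ and $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. If $\|\bar\rho^-_{(S)}\|\le\alpha^S/h_S$ and $SR_S\le cD$, then error at most $\epsilon$ is achievable with*

$$
N\le C\,D\,R_S. \tag{5}
$$

Suppose that $\mu_-$ is the Haar distribution and that each $\bar\rho^+_{(j)}$ is proportional to a projector. Then $p_j^{-1/j}=R_j$. If the minimum in Eq. (4) is attained at $j=S$, up to a constant factor, the two bounds meet at $N_*=\Theta(DR_S)$. The sample complexity is then fixed by the dimension spanned by $S$ copies of the states in the class.

**Corollary.** *Let $\mu_-$ be the Haar distribution and let $\mu_+$ consist of products of independent Haar-random local states.*

*(i) For $\ell$ qubits, with $\ell$ sufficiently large and $2\le S\le\ell$, one has $N_*=\Theta\big(2^\ell(S+1)^{\ell/S}\big)$.*

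*(ii) For a fixed number $k\ge2$ of parties of dimension $d$, and $S_0\le S\le d$ with $S_0$ an absolute constant, one has $N_*=\Theta(d^{2k}/S^k)$.*

The learner behind Eq. (5) is explicit. It places the test state at a random position in a list, with positive examples before it and negative examples after it. An observable $H$ records the largest number of entries that a single frame can explain as positive. The learner answers "$-$" when counting the test state as explained for free increases $H$.

Its analysis uses only dimension counting, in the spirit of Occam's razor [15]. The observable is a version of the Hamming distance to a subspace [16], and the telescoping step follows the quantum Marton inequality [17].

*Understanding the other regimes:*— Once the frame is unknown, the data are equivalent to about $NS$ copies of one mixed state, the normalized Gram matrix of the training and test vectors. Appendix B derives this from the random purification channel [18, 19]; see Refs. [20, 21] for related reductions.

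This picture suggests the last two laws. Each of the roughly $N^2$ overlaps has size $1/d$ and contributes about $S/d^2$ to the relative entropy from orthogonal data. Product states are described by $O(Nd)$ parameters. Their collective structure should therefore become visible when $N^2S/d^2\gtrsim Nd$, which is the middle line of Eq. (3).

Alternatively, the learner can treat each overlap separately. For a separable example $x_i$, the variable $d^4|\langle x_0|x_i\rangle|^4$ has mean close to $4$ if the test state is separable and close to $2$ otherwise. It can be estimated with variance $O((d^2/S)^4)$, which gives the third line.

To show that no other strategy does better, we use a quantum second-moment method, as in Ref. [22]. A direct calculation fails for $S\gg d$, because both labels produce large fluctuations that the calculation mistakes for signal. We first cancel these fluctuations by adding imaginary Gaussian noise to the Gram matrix. This gives a noncommutative form of the Hermite expansion used for classical Gaussian mixtures [23].

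*Learning with shadow measurements:*— Reference [1] also considers replacing each state by a classical shadow [6, 24], and leaves the error analysis open. We show that this approach requires many copies.

**Theorem 3.** *In the bipartite problem, suppose that the $S$ copies of the test state are measured with a POVM chosen independently of the training data, and that only its outcome is kept. Then, for every $N$, the worst-case error is at least $1/2-CS/d$, where $C$ is an absolute constant.*

The POVM may be random and may act jointly on the $S$ copies. Thus no amount of data helps a shadow learner when $S\ll d$, whereas $S=2$ suffices in Theorem 1. Other limitations of measure-first protocols appear in Ref. [25], and single-copy product testing in a known frame is studied in Ref. [26]. The proof is in Appendix H.

*Discussion:*— The difficulty observed in Ref. [1] is partly intrinsic and partly algorithmic, and Theorem 1 separates the two contributions. A statistic built from pairwise overlaps is optimal for $S\gtrsim d^{5/3}$. With fewer copies, our optimal learners use relations among many examples at once.

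These results concern information rather than computation. Our learners know the two classes up to the frame, and we do not claim that their measurements have efficient circuits. They are also transductive in the sense of Ref. [2], since they consume the training copies to classify one test state. The lower bounds apply equally to learners that must output a reusable classical rule, but the optimal law for those learners remains open. So does the case of unequal numbers of training and test copies.

## Appendix A: Average states

Throughout the appendices, $c$ and $C$ are positive absolute constants that may change between formulas. In the bipartite problem $d$ is taken sufficiently large. This appendix concerns that problem.

The state $\bar\rho^+_{(j)}$ is the normalized projector onto $\mathrm{Sym}^j(\mathbb C^d)\otimes\mathrm{Sym}^j(\mathbb C^d)$. Hence $r_j=\binom{d+j-1}{j}^2\ge(d/j)^{2j}$.

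For the other class, decompose $\mathrm{Sym}^j(\mathbb C^d\otimes\mathbb C^d)=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal Q_\lambda$ over Young diagrams with $j$ boxes and at most $d$ rows. By Schur's lemma, $\bar\rho^-_{(j)}$ is scalar on each block. Its marginal on the $A$ systems is maximally mixed, so the block has weight $f_\lambda\dim\mathcal Q_\lambda/d^j$, where $f_\lambda$ counts standard tableaux. The hook-content formula gives the eigenvalue

$$
\frac{j!}{d^j\prod_{(u,v)\in\lambda}(d+v-u)} .
$$

A column of height $m\le d$ contributes at least $d!/(d-m)!\ge(d/e)^m$ to the product. Therefore, for all $j$,

$$
\|\bar\rho^-_{(j)}\|\le j!\,(e/D)^j,\qquad p_j\le(ej^2/D)^j. \tag{A1}
$$

For any vector $v$ we have $\mathbb E|\langle v|x\rangle|^{2j}\le\|\bar\rho^\pm_{(j)}\|\,|v|^{2j}$. Thus $d|\langle v|x\rangle|$ has a uniformly subexponential tail for unit $v$, in both classes. Expanding the exponential and using the random phase also gives

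$$
\mathbb E_{x\sim\mu_-}\exp(2\operatorname{Re}\langle v|x\rangle)\le\exp(e|v|^2/D). \tag{A2}
$$

For $j\le3$, the twirling formulas [1, 27] express $D^j\bar\rho^\pm_{(j)}$ as a combination, with bounded coefficients, of operators $P_\pi\otimes P_{\pi'}$ that permute the $A$ and $B$ systems. In particular,

$$
D^2\bar\rho^\pm_{(2)}=c_1(I+\mathrm{SWAP}_A\mathrm{SWAP}_B)+c_2(\mathrm{SWAP}_A+\mathrm{SWAP}_B). \tag{A3}
$$

Here $c_1=c_2=d^2/(d+1)^2$ for the separable class, while $c_1=d^2/(d^2-1)$ and $c_2=-c_1/d$ for the entangled class.

**Lemma 1.** *For every $\eta>0$ there is $c_\eta>0$ such that, for large $d$, the Gram matrix $G$ of $M\le c_\eta D$ independent vectors, each drawn from $\mu_+$ or $\mu_-$, satisfies $\mathbb E\|G-I\|\le\eta$.*

*Proof.* We use Theorem 3.3 and Eq. (3.9) of Ref. [28]. Take $M\le n$ independent centered vectors on the sphere of radius $\sqrt n$ in $\mathbb R^n$, with uniformly subexponential one-dimensional marginals. That result states that their Gram matrix divided by $n$ is within $C\sqrt{M/n}\,\ln(e\sqrt{n/M})$ of $I$ in operator norm, except with probability $Ce^{-c\sqrt M}$.

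Adding vectors cannot decrease $\|G-I\|$, so let $M=\lfloor c_\eta D\rfloor$. Apply the result with $n=2D$, and bound the norm by $M$ on the exceptional event. For small $c_\eta$, the entrywise real part of $G$ then satisfies $\mathbb E\|\operatorname{Re}G-I\|\le\eta/8$.

For a uniformly random set $J$ of indices, with coordinate projector $P_J$, we have $G-I=4\,\mathbb E_J[P_JGP_{J^c}]$. Multiplying the vectors in $J$ by $i$ preserves their law and exchanges the real and imaginary parts of this block, up to sign. Hence $\mathbb E\|G-I\|\le8\,\mathbb E\|\operatorname{Re}G-I\|$. ∎

## Appendix B: Gram states

For any square matrix $X$, define the unit-trace operator

$$
\mathsf P(X)=e^{-\operatorname{Tr}X}\bigoplus_{n\ge0}\frac{X^{\otimes n}}{n!}. \tag{B1}
$$

When $X\ge0$, it describes a Poisson number of copies of $X/\operatorname{Tr}X$. Given unit vectors $x_i$ and means $s_i$, put $X_{ij}=\sqrt{s_is_j}\langle x_j|x_i\rangle$. By *Poisson data* we mean $n_i$ copies of each $Vx_i$, where the counts $n_i$ are independent Poisson variables with means $s_i$.

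**Lemma 2.** *There are two channels, independent of the $x_i$, the $s_i$ and $V$, that act as follows.*

*(a) The first maps $\mathsf P(X)$ to Poisson data with a Haar-random frame.*

*(b) The second maps Poisson data, in any frame, to $\mathsf P(X)$ averaged over independent global phases of the $x_i$.*

*Proof.* The vector $\Psi=\sum_i\sqrt{s_i}\,|i\rangle\otimes x_i$ purifies $X$.

(a) The random purification channel [18], [19, Theorem 1.1] maps $n$ copies of any state of rank at most $D$ to $n$ copies of one uniformly random purification with purifying system $\mathbb C^D$. (If $D$ exceeds the dimension of the state, compose it with a Haar-random isometry.) Apply it in each block of Eq. (B1). This gives copies of the normalized vector $(I\otimes V)\Psi$. Measuring every index and sorting the copies produces Poisson data.

(b) Given the counts, prepare the uniform superposition of all index strings with those counts, and arrange the copies coherently according to the string. The result is the normalized projection of $[(I\otimes V)\Psi]^{\otimes n}$ onto those counts. That projection has squared norm $n!\prod_i s_i^{n_i}/n_i!$. The Poisson mixture is therefore $\mathsf P$ of the rotated $|\Psi\rangle\langle\Psi|$, dephased in the counts. This dephasing is the average over phases. Now discard the $\mathbb C^D$ registers. ∎

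We need three properties of $\mathsf P$. Directly from the definition,

$$
\|\mathsf P(X)\|_1=e^{\|X\|_1-\operatorname{Re}\operatorname{Tr}X},\qquad
\mathsf P(X+Y)=\mathcal M\big(\mathsf P(X)\otimes\mathsf P(Y)\big), \tag{B2}
$$

where the channel $\mathcal M$ concatenates two lists of systems and permutes them at random.

For the third property, let $\langle X,Y\rangle_Z=\operatorname{Tr}[X^\dagger Z^{-1/2}YZ^{-1/2}]$ for operators on the support of $Z\ge0$. If $X$ and $Y$ are traceless, summing over the blocks gives

$$
\langle\mathsf P(Z+X),\mathsf P(Z+Y)\rangle_{\mathsf P(Z)}=\exp\langle X,Y\rangle_Z. \tag{B3}
$$

For states $\rho,\omega$, Hölder's inequality and the monotonicity of sandwiched Rényi divergences [29] give

$$
\|X\|_1^2\le\langle X,X\rangle_\omega,\qquad \mathcal D(\rho\|\omega)\le\ln\langle\rho,\rho\rangle_\omega, \tag{B4}
$$

where $\mathcal D$ is the relative entropy.

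Now fix vectors $x_1,\dots,x_M$, each with mean $s$, and set

$$
G_{ij}=\langle x_j|x_i\rangle,\qquad K=\Big(\sum_i|x_i\rangle\langle x_i|\Big)^{1/2}.
$$

Add a vector $x$ with index $0$ and mean $s_0$. The resulting matrix is

$$
X_x=(sG\oplus s_0)+\sqrt{ss_0}\,\delta(z),\qquad z_i=\langle x|x_i\rangle,\qquad \delta(z)=|z\rangle\langle0|+|0\rangle\langle z| .
$$

The vector $z$ lies in the range of $G$. A singular value decomposition gives $\langle z|G^{-1/2}|z'\rangle=\langle x'|K|x\rangle$. Equation (B3) therefore becomes

$$
\langle\mathsf P(X_x),\mathsf P(X_{x'})\rangle_{\mathsf P(sG\oplus s_0)}=\exp\big(2\sqrt{ss_0}\operatorname{Re}\langle x|K|x'\rangle\big). \tag{B5}
$$

Both lower bounds use the following reduction. Suppose that the channel of Lemma 2(a) yields enough copies to run the learner with probability at least $1/2$. This event is independent of the vectors and the frame. Let $\mathsf T_y$ be the input of the channel, averaged over a test vector from $\mu_y$. By Helstrom's bound and convexity, a learner with error at most $1/3$ can exist only if

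$$
\mathbb E_{\rm train}\|\mathsf T_+-\mathsf T_-\|_1\ge1/3. \tag{B6}
$$

Also $N_*\ge1$, since a test state in a Haar-random frame carries no information about its label.

## Appendix C: Learning by counting dimensions

*Proof of Theorem 2(b).* Consider $N$ slots, each a copy of $\mathrm{Sym}^S(\mathbb C^D)$. For a set $J$ of slots, let $\mathcal V_J$ be the span of all vectors

$$
\bigotimes_{i\in J}(Vx_i)^{\otimes S}\otimes\phi ,
$$

where $V$ is any unitary, the $x_i$ lie in the support of $\mu_+$, and $\phi$ is any vector on the other slots. Enlarging $J$ shrinks $\mathcal V_J$.

The operator $V^{\otimes n}$ is a combination of fixed operators whose coefficients are the degree-$n$ monomials in the entries of $V$. Hence, for $|J|=m$,

$$
\dim\mathcal V_J\le\binom{mS+D^2-1}{mS}\,r_S^m\,h_S^{N-m}. \tag{C1}
$$

Let $\Pi_m$ project onto $\sum_{|J|=m}\mathcal V_J$, and let $\Pi_m^k$ project onto $\sum_{|J|=m}\mathcal V_{J\setminus\{k\}}$. Then

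$$
\Pi_m\le\Pi^k_m\le\Pi_{m-1},
$$

and $\Pi_m^k$ acts trivially on slot $k$. Define

$$
H=\sum_{m=1}^N\Pi_m,\qquad Q_k=\sum_{m=1}^N(\Pi_m^k-\Pi_m).
$$

The summands of $Q_k$ are mutually orthogonal projectors, so $Q_k$ is a projector.

The learner chooses $k$ uniformly. It puts positive examples in the slots before $k$, the test state in slot $k$, and negative examples in the remaining slots. It measures $\{Q_k,I-Q_k\}$ and answers "$-$" on the first outcome.

Fix $V$. Let $\tau_k$ be the average state with $k$ positive entries followed by $N-k$ negative entries. The learner holds $\tau_k$ if $y=+$ and $\tau_{k-1}$ if $y=-$. These states agree outside slot $k$, so

$$
\operatorname{Tr}Q_k(\tau_{k-1}-\tau_k)=\operatorname{Tr}H(\tau_k-\tau_{k-1}).
$$

The sum over $k$ telescopes, and $\operatorname{Tr}H\tau_N=N$. For every $m$, the error probability is therefore

$$
\frac{\operatorname{Tr}H\tau_0}{2N}\le\frac12\Big(\frac mN+\operatorname{Tr}\Pi_m\tau_0\Big). \tag{C2}
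$$

Take $L=\lceil1/\epsilon\rceil$ and $N=Lm$. There are at most $2^N$ sets $J$, and $\|\tau_0\|\le(\alpha^S/h_S)^N$. Using Eq. (C1) and $h_S\ge(D/S)^S$,

$$
\operatorname{Tr}\Pi_m\tau_0\le\left[e(2\alpha)^L\left(\frac{SR_S}{D}+\frac{DR_S}{m}\right)\right]^{mS}.
$$

Put $c_0=\epsilon/[2e(2\alpha)^L]$. If $SR_S\le c_0D$ and $m=\lceil DR_S/c_0\rceil$, the bracket is at most $\epsilon$, and so is the error. ∎

In the bipartite problem with $S\le d$, Eq. (A1) and $h_S\le(2D)^S/S!$ allow $\alpha=2e$. Also $R_S\le(2ed/S)^2$, so $SR_S/D\le4e^2/S$. This proves $N_*=O(d^4/S^2)$ for $S_0\le S\le d$, with $S_0$ an absolute constant.

### Two-copy case

For $2\le S<S_0$ it suffices to show that two copies and $N=1000D^2$ examples are enough.

Let $\sigma$ be maximally mixed on $\mathrm{Sym}^2(\mathbb C^D)$, and put $\eta=h_2/r_2=2-O(1/d)$. Let $\theta_k$ be the average state of $k$ positive examples in a Haar-random frame. Since $\bar\rho^+_{(2)}\le\eta\sigma$, we have $\theta_k\le\eta\,\theta_{k-1}\otimes\sigma$. By Eq. (C1),

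$$
\sum_{k=1}^N\mathcal D(\theta_k\|\theta_{k-1}\otimes\sigma)=\mathcal D(\theta_N\|\sigma^{\otimes N})\ge\ln\frac{h_2^N}{\operatorname{rank}\theta_N}\ge N(\ln\eta-0.01).
$$

The reverse Pinsker inequality [30, Eq. (1.12)] states that $\rho\le\eta\omega$ implies

$$
\mathcal D(\rho\|\omega)\le\frac{\eta\ln\eta}{\eta-1}\cdot\frac12\|\rho-\omega\|_1 .
$$

Thus, for some $k$ and large $d$, the states $\theta_k$ and $\theta_{k-1}\otimes\sigma$ have trace distance at least $0.49$.

Give the learner $k-1$ positive examples. With a positive test state it holds $\theta_k$. With a negative one it holds a state within $O(1/d)$ of $\theta_{k-1}\otimes\sigma$, because the eigenvalues of $\bar\rho^-_{(2)}$ on the symmetric subspace are $2/[d^3(d\pm1)]$. The learner can make the frame Haar-random by rotating all its inputs. The Helstrom measurement then has error below $0.26$.

## Appendix D: Lower bound with few copies

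*Proof of Theorem 2(a).* Use $4N$ training vectors from each class, so $M=8N$, each with Poisson mean $s=S$. Each yields at least $S$ copies with probability at least $1/2$. By Chebyshev's inequality, with probability at least $1/2$ both classes supply $N$ usable examples.

Fix the training vectors. Averaging over the phase of the test vector gives

$$
\mathbb E_{\rm phase}\,\mathsf P(X_x)=\sum_me^{-s_0}\frac{s_0^m}{m!}\,\mathsf P_m(x).
$$

The state $\mathsf P_m(x)$ is independent of $s_0$ and is supported on strings containing the index $0$ exactly $m$ times. Define $\mathsf P_m^\perp$ in the same way from $\mathsf P(sG\oplus s_0)$.

Lemma 2(a) holds for every $s_0$. Comparing coefficients shows that its channel maps $\mathsf P_S(x)$ to Poisson training data and exactly $S$ test copies. We may thus take $\mathsf T_y=\mathbb E_{x\sim\mu_y}\mathsf P_S(x)$.

Write $w=\langle x|K|x'\rangle$. The phase average of Eq. (B5) is $\sum_j(Ss_0|w|^2)^j/j!^2$. Comparing coefficients again,

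$$
\langle\mathsf P_S(x),\mathsf P_S(x')\rangle_{\mathsf P_S^\perp}=\sum_{j=0}^S\binom Sj\frac{(S|w|^2)^j}{j!}. \tag{D1}
$$

Let $\chi(x)$ be the indicator of $|Kx|^2\le100M/D$. Since $\mathbb E|Kx|^2=M/D$, it equals one with probability at least $0.99$. Put $\Xi=\mathbb E_x[\chi(x)(\mathsf P_S(x)-\mathsf P_S^\perp)]$. Using $\mathbb E_{x'}|w|^{2j}\le p_j|Kx|^{2j}$ in Eq. (D1),

$$
\|\Xi\|_1^2\le\langle\Xi,\Xi\rangle_{\mathsf P_S^\perp}\le\sum_{j=1}^S\left[100e^2\,\frac{S^2}{j^2}\,p_j^{1/j}\,\frac MD\right]^j.
$$

If Eq. (4) fails for $N$ with a sufficiently small $c$, this sum is at most $10^{-4}$. Then $\|\mathsf T_y-\mathsf P_S^\perp\|_1\le0.03$ for both labels, which contradicts Eq. (B6). ∎

Inserting Eq. (A1) into Eq. (4) gives $N_*=\Omega(d^4/S^2)$. This completes the first line of Theorem 1.

*Proof of the Corollary.* In both cases $p_j=1/r_j$ and $\alpha=1$.

(i) Here $R_j=(j+1)^{\ell/j}$, which decreases with $j$. Hence $SR_S\le\ell\,3^{\ell/2}=o(D)$, and Theorem 2(b) applies. For real $j\ge1$,

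$$
\frac{\mathrm d}{\mathrm dj}\ln(j^2R_j)=\frac2j-\frac{\ell}{j^2}\Big[\ln(1+j)-\frac j{1+j}\Big]\le\frac2j-\frac{\ell}{6j^2}.
$$

So $j^2R_j$ decreases for $j\le S/12$, and it is at least $S^2R_S/144$ for $S/12\le j\le S$. Equation (4) gives the matching lower bound.

(ii) For $j\le d$ we have $(d/j)^k\le R_j\le(2ed/j)^k$. Thus $j^2R_j\ge DS^{2-k}$ for $j\le S$, and $SR_S/D\le4e^2/S$ for $S\ge2e$. Apply both parts of Theorem 2. ∎

## Appendix E: Lower bound with many copies

Assume $S\ge d$ and $1\le N\le c_0\min\{d^3/S,\,d^8/S^4\}$. We contradict Eq. (B6) when $c_0$ is a small enough absolute constant. Set

$$
M=2N,\qquad s=s_0=2S,\qquad q=4s/D,\qquad \kappa=Mq/d+Mq^4.
$$

By choosing $c_0$ we can make $\kappa$, $q$ and $M/D$ as small as needed. All states yield at least $S$ copies, except with probability $(M+1)e^{-S/4}=o(1)$. By Lemma 1, the event $\mathcal E=\{G\ge I/2\}$ has probability at least $0.99$.

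### 1. Removing the common fluctuations

Let $g,g'\in\mathbb C^M$ be independent circular Gaussian vectors with covariance $I/D$. Define

$$
\mathsf B=\mathbb E_g\,\mathsf P\big(s[(G\oplus1)-I/4+\delta(g)]\big),\qquad
\mathsf C(z)=\mathbb E_{g'}\,\mathsf P\big(s[I/4+\delta(z)+i\delta(g')]\big).
$$

These operators need not be positive. The two arguments of $\mathsf P$ add up to $X_x+s[\delta(g)+i\delta(g')]$.

Let $g_k,g_k'$ be the real coordinates of $g,g'$. Each block of $\mathsf P$ of this sum is a holomorphic polynomial in the independent circular variables $g_k+ig_k'$. Its mean is its value at zero. Equation (B2) therefore gives the exact factorization

$$
\mathsf P(X_x)=\mathcal M\big(\mathsf B\otimes\mathsf C(z)\big). \tag{E1}
$$

The factor $\mathsf B$ does not depend on the test vector. On $\mathcal E$, its argument is positive whenever $|g|\le1/4$. Otherwise the exponent in Eq. (B2) is at most

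$$
2s|g|\le 2qD|g|^2\le D|g|^2/2-D/64,
$$

provided $q\le1/8$. Since $\mathbb Ee^{D|g|^2/2}=2^M$, on $\mathcal E$ we obtain

$$
\|\mathsf B\|_1\le1+2^Me^{-D/64}\le2. \tag{E2}
$$

Let $\omega=\mathsf P(sI/4)$. By Eq. (B3), $\langle\mathsf C(z),\mathsf C(z')\rangle_\omega$ factorizes over the real coordinates $u,u'$ of $\sqrt{2D}\,z$ and $\sqrt{2D}\,z'$. Each factor is $\mathbb E\exp[q(u-i\xi)(u'+i\xi')]$, with $\xi,\xi'$ independent standard normal variables. All these integrals converge absolutely because $q<1$. Evaluating them, with $\zeta_i=d\,z_i$, gives Mehler's kernel:

$$
\langle\mathsf C(z),\mathsf C(z')\rangle_\omega=\prod_{i=1}^Mk_q(\zeta_i,\zeta_i'),\qquad
k_q(\zeta,\zeta')=\frac1{1-q^2}\exp\frac{2q\operatorname{Re}\bar\zeta\zeta'-q^2(|\zeta|^2+|\zeta'|^2)}{1-q^2}. \tag{E3}
$$

### 2. One training vector

Fix two test vectors $x,x'$ of the same class, with reduced states $\rho_{A,B}$ and $\rho'_{A,B}$. Put

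$$
t=|\langle x|x'\rangle|,\qquad v=\operatorname{Tr}\rho_A\rho_A'+\operatorname{Tr}\rho_B\rho_B'.
$$

Let $\zeta,\zeta'$ be their rescaled overlaps with one random training vector, from either class. We claim that

$$
\mathbb E\big[k_q(\zeta,\zeta')\,\mathbf 1\{|\zeta|,|\zeta'|\le q^{-1/2}\}\big]\le1+Cq\,(t+v+1/d)+Cq^4. \tag{E4}
$$

On the indicated event, the exponent in Eq. (E3) is bounded above by a constant for all parameter values in $[0,q]$. So $k_q$ differs from its cubic Taylor polynomial in $q$ by at most $Cq^4(1+|\zeta|+|\zeta'|)^8$. All fixed moments of $\zeta,\zeta'$ are bounded, by Eq. (A1). Removing the indicator from the polynomial also costs $O(q^4)$, since $\mathbf 1\{|\zeta|>q^{-1/2}\}\le q^4|\zeta|^8$.

The Taylor polynomial has the form

$$
1+q^2(|\zeta|^2-1)(|\zeta'|^2-1)+\text{unbalanced terms}.
$$

Each unbalanced term has coefficient $O(q)$ and degree $2j\le6$, and contains different numbers of factors $\zeta'$ and $\bar\zeta'$. By Eq. (A3),

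$$
\mathbb E(|\zeta|^2-1)(|\zeta'|^2-1)=c_1(1+t^2)+c_2v-1=O(t+v+1/d).
$$

The mean of an unbalanced monomial is a matrix element of $D^j\bar\rho^\pm_{(j)}$ between tensor products of $x$ and $x'$, with different numbers of $x'$ on the two sides. By Appendix A, it suffices to bound the corresponding elements of $P_\pi\otimes P_{\pi'}$.

* Suppose $x=a\otimes b$ and $x'=a'\otimes b'$. Then $\pi$ pairs some $a$ with an $a'$, and $\pi'$ pairs some $b$ with a $b'$. The modulus is at most $t$.
* Suppose $x,x'$ are maximally entangled. If $\pi=\pi'$, the same pairing argument gives $t$. If $\pi\ne\pi'$, the element is $d^{-j}$ times a product of at most $j-1$ traces of $d\times d$ unitaries. The modulus is then at most $1/d$.

This proves Eq. (E4).

### 3. All training vectors

Let $\chi$ be the indicator of $\max_i|\zeta_i|\le q^{-1/2}$, and put $\Xi_y=\mathbb E_{x\sim\mu_y}[\chi\,\mathsf C(z)]$. Over both the training and test vectors, $\Pr(\chi=0)\le CMq^4\le C\kappa$.

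Given $x,x'$, the factors in Eq. (E3) are independent. Hence Eq. (E4) gives

$$
\mathbb E_{\rm train}\langle\Xi_y,\Xi_y\rangle_\omega\le\mathbb E_{x,x'}\exp\big[C\kappa(1+dt+dv)\big]\le1+C'\kappa.
$$

The last step uses that $dt$ and $dv$ are uniformly subexponential. For $dt$ this follows from Eq. (A1). In the entangled class $dv=2$. In the separable class $dv=d|\langle a|a'\rangle|^2+d|\langle b|b'\rangle|^2$, and each summand has $j$th moment at most $j!$.

Since $\langle\omega,\mathsf C(z)\rangle_\omega=\operatorname{Tr}\mathsf C(z)=1$, Eq. (B4) now gives

$$
\mathbb E_{\rm train}\|\Xi_y-\omega\|_1^2\le\mathbb E_{\rm train}\langle\Xi_y,\Xi_y\rangle_\omega-2\Pr(\chi=1)+1\le C\kappa .
$$

On $\mathcal E$, Eqs. (E1) and (E2) imply

$$
\|\mathsf T_y-\mathcal M(\mathsf B\otimes\omega)\|_1\le\Pr(\chi=0\mid\text{train})+2\|\Xi_y-\omega\|_1.
$$

The comparison operator is the same for both labels. Thus $\mathbb E_{\rm train}\|\mathsf T_+-\mathsf T_-\|_1\le0.02+C\sqrt\kappa<1/3$, contradicting Eq. (B6). ∎

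## Appendix F: Learning in the intermediate regime

We first obtain a constant advantage and then amplify it. Put $C_1=20000$ and assume $C_1d\le s\le d^{5/3}$. Set

$$
M=\lceil C_1d^3/s\rceil\le D,\qquad \Lambda=sM/D\in[C_1d,2C_1d].
$$

Let $\Gamma_{ij}=\langle x_j|x_i\rangle$ be the Gram matrix of $M$ independent vectors. Write $\tau_k=\mathbb E\,\mathsf P(s\Gamma)$ when the first $k$ vectors are separable and the rest are entangled. Let $\omega=\mathsf P(sI)$. All these states give the same weights to the blocks of Eq. (B1), so finite-dimensional entropy identities apply block by block.

To *decouple* index $k$, measure on every system whether its index is $k$, and forget the outcomes. This erases the off-diagonal entries in row and column $k$ of $\Gamma$. It is a pinching that fixes $\omega$. If it maps $\tau$ to $\tau'$, then

$$
\mathcal D(\tau\|\omega)=\mathcal D(\tau\|\tau')+\mathcal D(\tau'\|\omega). \tag{F1}
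$$

### 1. Separable examples have large relative entropy

Write $x_i=a_i\otimes b_i$. Given $a_i$, draw $a_i'$ uniformly from the spherical cap $|a_i'-a_i|\le1$, and do the same for $b_i$. The sphere has a $1$-net of size at most $3^{2d}$, so each cap has measure at least $3^{-2d}$. The pair $(a_i,a_i')$ is exchangeable, and $\mathbb E[a_i\mid a_i']=\vartheta a_i'$ with $1/2\le\vartheta<1$.

Let $\Gamma'=I+\Delta$ be the Gram matrix of the primed vectors, and put $\beta=\vartheta^4\ge1/16$. Then

$$
Y:=\mathbb E[\Gamma\mid a',b']=I+\beta\Delta>0.
$$

Let $\nu=\mathbb E\,\mathsf P(sY)$. For every fixed $(a,b)$ we have $\nu\ge3^{-4Md}\,\mathbb E[\mathsf P(sY)\mid a,b]$. The logarithm is operator monotone and operator concave, so

$$
\ln\nu\ge\mathbb E[\ln\mathsf P(sY)\mid a,b]-5Md.
$$

Using $\mathcal D(\tau_M\|\nu)\ge0$, we get

$$
\mathcal D(\tau_M\|\omega)\ge\operatorname{Tr}\tau_M(\ln\nu-\ln\omega)\ge s\,\mathbb E\operatorname{Tr}\Gamma\ln Y-5Md=s\,\mathbb E\operatorname{Tr}Y\ln Y-5Md.
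$$

For $u\ge-1$, $(1+u)\ln(1+u)\ge u+u^2/2-u^3/6$. Moreover,

$$
\operatorname{Tr}\Delta=0,\qquad \mathbb E\operatorname{Tr}\Delta^2=\frac{M(M-1)}D,\qquad \mathbb E\operatorname{Tr}\Delta^3=\frac{M(M-1)(M-2)}{D^2}.
$$

Since $2\le M\le D$, it follows that

$$
\mathcal D(\tau_M\|\omega)\ge\frac{M\Lambda}{1536}-5Md\ge\frac{M\Lambda}{2500}. \tag{F2}
$$

### 2. Entangled examples have small relative entropy

Decouple the indices of $\tau_0$ one at a time. By Eq. (F1), $\mathcal D(\tau_0\|\omega)$ is the sum of the relative entropies between consecutive states. By joint convexity, we may bound each term after conditioning on the other vectors that are still coupled. Let $K$ be their matrix from Appendix B. It has rank at most $M$ and satisfies

$$
\operatorname{Tr}K^2\le M,\qquad \operatorname{Tr}K\le M,\qquad \mathbb E\|K\|^2\le1+M/d.
$$

The last inequality bounds the off-diagonal part of their Gram matrix by its Hilbert–Schmidt norm.

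Indices that are already decoupled do not contribute to Eq. (B5). By Eqs. (B4) and (B5), the conditional term is therefore at most

$$
\ln\mathbb E_{x,x'}\exp(2s\operatorname{Re}\langle x|K|x'\rangle).
$$

Equation (A2) lets us replace first $x$ and then $x'$ by circular Gaussian vectors of covariance $eI/D$. When $(es/D)^2\|K\|^2\le1/2$, the resulting bound is

$$
-\ln\det\big[I-(es/D)^2K^2\big]\le2e^2\Lambda s/D.
$$

By Markov's inequality, this condition fails with probability $O((s/D)^2(1+M/d))=O(s/D)$. In that case we condition on $x$ as well, and bound the term by $2s\,\mathbb E_x\langle x|K|x\rangle\le2\Lambda$. Summing over the indices,

$$
\mathcal D(\tau_0\|\omega)\le CM\Lambda s/D\le CM\Lambda\,d^{-1/3}. \tag{F3}
$$

### 3. One replacement is detectable

Let $\epsilon_k=\frac12\|\tau_k-\tau_{k-1}\|_1$. Decoupling $k$ maps both states to the same state $\pi_k$. We use Frenkel's formula [31], in the form of Ref. [30, Corollary 2.3]:

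$$
\mathcal D(\rho\|\pi)=\int_1^\infty\left[\frac{E_\gamma(\rho\|\pi)}\gamma+\frac{E_\gamma(\pi\|\rho)}{\gamma^2}\right]\mathrm d\gamma,\qquad E_\gamma(\rho\|\pi)=\operatorname{Tr}(\rho-\gamma\pi)_+ .
$$

The second term integrates to a number in $[0,1]$. Also, changing $\rho$ changes $E_\gamma(\rho\|\pi)$ by at most the trace distance. Together with Eq. (F1), this gives

$$
\mathcal D(\tau_k\|\omega)-\mathcal D(\tau_{k-1}\|\omega)\le1+\int_0^\infty\min\{\epsilon_k,E_{e^u}(\tau_k\|\pi_k)\}\,\mathrm du. \tag{F4}
$$

For a projector $Q$, the Cauchy–Schwarz inequality gives $(\operatorname{Tr}Q\rho)^2\le\langle\rho,\rho\rangle_\pi\operatorname{Tr}Q\pi$. Hence $E_\gamma(\rho\|\pi)\le\langle\rho,\rho\rangle_\pi/\gamma$. Condition on all the vectors, and use the joint convexity of $E_\gamma$ and Eq. (B5):

$$
E_{e^u}(\tau_k\|\pi_k)\le\mathbb E\min\{1,e^{W-u}\},\qquad W=2s\langle x_k|K|x_k\rangle,
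$$

where $K$ is now built from all vectors other than $x_k$.

The right side equals $\Pr(W+\xi>u)$ for an independent exponential variable $\xi$ of mean one. Since $\mathbb EW^2\le4s^2p_2M^2\le C\Lambda^2$, it is at most $C\Lambda^2/u^2$. The right side of Eq. (F4) is therefore at most $1+C\Lambda\sqrt{\epsilon_k}$.

Sum over $k$ and compare with Eqs. (F2) and (F3). For some $k$ we must have $\epsilon_k\ge\epsilon_0$, where $\epsilon_0>0$ is an absolute constant.

### 4. The learner

Place the test state at this index $k$, with separable examples before it and entangled examples after it. Draw Poisson counts of mean $s$, apply Lemma 2(b), and perform the Helstrom measurement for $\tau_k$ against $\tau_{k-1}$.

The acceptance probabilities for the two labels differ by at least $\epsilon_0$. They do not depend on the particular test vector within a class. Indeed, local unitaries act transitively on each class, and they preserve Gram matrices and the training distributions.

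Repeat the experiment $L=O(\epsilon_0^{-2})$ times, with fresh examples and fresh copies of the test state. Given the label, the outcomes are independent, so thresholding their mean gives error below $1/4$. Choose $s=S/(2L)$. The demand for copies exceeds the supply with probability at most $(LM+1)e^{-S/6}=o(1)$.

Thus $N_*\le LM=O(d^3/S)$ for $2LC_1d\le S\le d^{5/3}$. For $d\le S\le2LC_1d$, use the learner of Appendix C with $d$ copies. ∎

## Appendix G: Learning from pairwise overlaps

Let $d^{5/3}\le S\le D$ and $s=S/2$. Use $N=\lceil C_2(D/s)^4\rceil=O(d^{4/3})$ separable examples, where $C_2$ is a large constant. Except with probability $o(1)$, there are enough copies for Lemma 2(b). It produces $\mathsf P(s\Gamma)$, where the Gram matrix $\Gamma$ includes the test vector at index $0$. By Lemma 1, $\|\Gamma\|\le2$ with probability $1-o(1)$.

Put $\zeta_i=d\langle x_0|x_i\rangle$ and $f=\sum_i|\zeta_i|^4$. Given $x_0$, the summands are independent and have bounded variance. By Eq. (A3), their mean is $4d^2/(d+1)^2$ for a separable test state and $2d/(d+1)$ for an entangled one.

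Let $F$ be the average of

$$
D^2\sum_i(|0\rangle\langle i|)^{\otimes2}\otimes(|i\rangle\langle0|)^{\otimes2}
$$

over the orderings of its four tensor factors. It is Hermitian, and $\operatorname{Tr}F\Gamma^{\otimes4}=f$. We measure $\hat f=s^{-4}\sum F_{l_1l_2l_3l_4}$, where the sum runs over ordered quadruples of distinct systems.

The Poisson factorial moments show that $\hat f$ has mean $f$. Grouping pairs of quadruples by the number $k$ of systems they share gives

$$
\operatorname{Var}(\hat f\mid\Gamma)=\sum_{k=1}^4\binom4k^2\frac{k!}{s^k}\operatorname{Tr}[\Gamma^{\otimes k}F_k^2],\qquad
F_k=\operatorname{Tr}_{k+1,\dots,4}\big[F\,(I^{\otimes k}\otimes\Gamma^{\otimes(4-k)})\big].
$$

The contributions of different $i$ to $F_k$ are orthogonal in the Hilbert–Schmidt inner product. Hence $\operatorname{Tr}F_k^2\le D^k\sum_i|\zeta_i|^{8-2k}$, and

$$
\mathbb E\big[\operatorname{Var}(\hat f\mid\Gamma)\,\mathbf 1\{\|\Gamma\|\le2\}\big]\le CN(D/s)^4.
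$$

Answer "$+$" when $\hat f>3N$. By Chebyshev's inequality the error is at most $C/C_2+o(1)$, which is below $1/3$ for large $C_2$. For $S>D$, discard the extra copies. This completes the proof of Theorem 1. ∎

## Appendix H: Error analysis with shadow measurements

We prove Theorem 3. We may assume $S\le cd$. Draw $V$ from the Haar measure and reveal it after the test state has been measured. The training data then give no further information about the label.

Condition on any randomness in the choice of POVM, and refine the POVM on the symmetric subspace to $\{h_S|w\rangle\langle w|\,\nu(\mathrm dw)\}$. Here the $w$ are unit vectors and $\nu$ is a probability measure. Put $f(\phi)=h_S|\langle w|\phi^{\otimes S}\rangle|^2$. Given $V$ and $y$, the outcome has density $\mathbb E_{x\sim\mu_y}f(Vx)$ with respect to $\nu$. The mean of this density over $V$ is one. We bound its second moment.

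Fix $x,x'$ with $t=|\langle x|x'\rangle|$, and condition on $\phi=Vx$. The average of $|Vx'\rangle\langle Vx'|^{\otimes S}$ is then

$$
\sum_{j=0}^S\binom Sjt^{2j}(1-t^2)^{S-j}\,\frac{\Pi_j(\phi)}{h'_{S-j}}.
$$

Here $\Pi_j(\phi)$ projects onto the symmetric vectors with exactly $j$ systems in the state $\phi$, and $h'_m=h_m(D-1)/(D+m-1)$.

Let $w_j$ be the marginal of $w$ on $j$ systems. Then

$$
\langle w|\Pi_j(\phi)|w\rangle\le\binom Sj\langle\phi^{\otimes j}|w_j|\phi^{\otimes j}\rangle,\qquad
\mathbb E_\phi\big[f(\phi)\langle\phi^{\otimes j}|w_j|\phi^{\otimes j}\rangle\big]\le\frac{h_S}{h_{S+j}}.
$$

Consequently,

$$
\mathbb E_Vf(Vx)f(Vx')\le\Big(1+\frac S{D-1}\Big)\sum_{j=0}^S\binom Sj^2\frac{h_S^2}{h_{S-j}h_{S+j}}\,t^{2j}.
$$

By log-convexity of the factorial, the coefficient of $t^{2j}$ in the sum is at most

$$
\frac{(S+j)!}{(S-j)!\,j!^2}\le\frac{(2S)^{2j}}{j!^2}.
$$

Now average over $x,x'$, using $\mathbb Et^{2j}\le p_j$ and Eq. (A1). The second moment of the density is at most

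$$
\Big(1+\frac S{D-1}\Big)\sum_{j\ge0}\Big(\frac{4e^3S^2}D\Big)^j=1+O(S^2/d^2).
$$

For either label, the outcome distribution is therefore within $O(S/d)$ of $\nu$ in total variation, on average over $V$. The error is at least $1/2-O(S/d)$. ∎
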